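# Binding Gains Exactly One Derivative: Limits of the Reversible Gromov-Monge Sampler with RBF Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reversible Gromov-Monge (RGM) sampler of Hur, Guo and Liang replaces a binding constraint between two joint laws by penalties with a multiplier $\lambda$. We study how far the penalized population minimum, taken over all measurable maps, can fall below the squared RGM distance. We work with a Gaussian base measure on $\mathbb R^p$ and radial basis function (RBF) costs, and take the worst case over targets with a positive density on $\mathbb R^q$, $q\ge p$.

A penalty whose test functions have $s\ge1$ derivatives is exact for large $\lambda$ if and only if $s\le2$. Without the binding term, it is exact if and only if $s=1$. The positive result comes from a dimension-free gluing theorem for a second-order probability metric. For Gaussian kernels and targets with bounded second moment, the gap is of order $1/\log\lambda$ with binding and $1/\sqrt{\log\lambda}$ without it. For each large $\lambda$, there is also such a target that every near-optimal sampler misses by at least $1/4$ in total variation. With Laplace kernels, binding yields a polynomial rate whose exponent depends only on $p$. Without binding, no bounded Lipschitz kernel does.

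## 1 Introduction

A transform sampler produces draws from a target $\nu$ by applying a map $F$ to draws from a simple base measure $\mu$. Many maps do this job, so one needs a rule for choosing among them. Hur, Guo and Liang [1] proposed a rule that works when $\mu$ and $\nu$ live on different spaces $\mathcal X$ and $\mathcal Y$. They pair $F$ with a backward map $B$ and solve
$$
\mathrm{RGM}^2(\mu,\nu)=\inf\Big\{\int\big(c_{\mathcal X}(x,B(y))-c_{\mathcal Y}(F(x),y)\big)^2\,d\mu\otimes\nu\ :\ (\mathrm{Id},F)_\#\mu=(B,\mathrm{Id})_\#\nu\Big\}. \tag{1}
$$
The constraint is called *binding*. Their algorithm replaces it with three penalties: one compares the two joint laws, and the other two compare the marginals.

Their geometric results concern (1), whereas their statistical result concerns the penalized objective with fixed multipliers. Combining the two requires a bound on the gap between the problems. Section E of [1] observes that the penalized value is a lower bound and gives a sufficient condition for equality, but gives no rate.

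It is not even clear that the binding penalty is needed. For positive definite costs, such as RBF costs, the value of (1) is unchanged if binding is weakened to $F_\#\mu=\nu$ and $B_\#\nu=\mu$, provided the measures have no atoms [3, 4, 5]. This suggests that the two marginal penalties do all the work. We show that they do not, and we find the limits of what binding adds.

**Main contributions.** Take $\mu=N(0,I_p)$ and RBF costs. The table gives the worst-case gap for large $\lambda$, over targets with a positive density on $\mathbb R^q$, $q\ge p$. MMD stands for maximum mean discrepancy.

| Discrepancy | With binding | Marginal penalties only |
|---|---|---|
| Hölder test functions of order $s\ge1$ | $0$ if $s\le2$, else $\asymp\lambda^{-2/(s-2)}$ | $0$ if $s=1$, else $\asymp\lambda^{-1/(s-1)}$ |
| Gaussian $\mathrm{MMD}^2$ (bounded second moment) | $\asymp1/\log\lambda$ | $\asymp1/\sqrt{\log\lambda}$ |
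| $\mathrm{MMD}^2$, any bounded Lipschitz kernels | $\gtrsim\lambda^{-2/\max(p-1,2)}$ | $\gtrsim\lambda^{-2/\max(q-1,2)}$ |
| Laplace $\mathrm{MMD}^2$ | $\lesssim\lambda^{-2/\max(p,2)}\log^2\lambda$ | as in the row above |

- We prove that two joint laws, each with one correct marginal, can be glued into a coupling with only a constant loss in a second-order metric. This fails at every higher order.
- We construct two families of targets that give the lower bounds. The first also shows that, with Gaussian kernels, a small excess objective guarantees only logarithmic accuracy of the sampler.
- We separate the two formulations for all bounded Lipschitz kernels at once. With binding, the latent dimension can govern the exponent. Without it, the target dimension cannot be avoided.

**Organization.** Section 2 fixes the setting, Section 3 states the theorems, and Section 4 presents the examples. Section 5 discusses limitations. Proofs are in the supplementary material.

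### 1.1 Related Literature

The Gromov-Wasserstein (GW) distance is due to Mémoli [2]. For non-atomic measures it equals the Gromov-Monge distance [6] and, for bounded costs, the RGM distance [1]. The tightness of its bilinear relaxation under exact marginal constraints goes back to Konno [3] and is developed in [4, 5]. Matching the joint laws of an encoder and a decoder is also the principle behind bidirectional GANs [7].

The closest work on penalties is by Manupriya, Nath and Jawanpuria [8], who penalize both marginals of a linear transport problem by MMD. For metric costs on compact spaces, they prove convergence to the transport cost as the multiplier grows. Zhang et al. [9] use marginal MMD penalties in a two-map Gromov-Monge objective. Neither formulation has a joint penalty.

Two themes in our rates are familiar from other problems. Gaussian kernels approximate functions of finite smoothness only logarithmically fast [10]. Empirical transport and GW costs adapt to the smaller of the two dimensions [11, 12]. We show that such adaptation fails for marginal penalties and is restored by binding.

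The closest relative of our gluing theorem is Rio's inequality $W_2^2\le4Z_2$ between the Wasserstein and Zolotarev distances, proved in all dimensions by Bołbotowski and Bouchitté [13]. Applying our theorem to two laws on the diagonal gives a bounded-cost analogue. Our proof uses the regularization of Lasry and Lions [14]; see Bernard [15] for its use in inserting a $C^{1,1}$ function between two others.

The examples use four classical devices: quantization lower bounds [16], stratified sampling, distinct characteristic functions that agree on an interval [17, Chapter XV], and the parabolic scaling of Knapp's example in Fourier restriction theory.

## 2 Background

Let $\mathcal X=\mathbb R^p$, $\mathcal Y=\mathbb R^q$ and $z=(x,y)$. The marginals of a law $\gamma$ on $\mathcal X\times\mathcal Y$ are $\gamma^{\mathcal X}$ and $\gamma^{\mathcal Y}$, and $\Pi(\mu,\nu)$ is the set of couplings. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the dimensions, costs, discrepancies and moment bound. They never depend on $\lambda$, the target, or the maps. Numbered references to [1] follow its arXiv version.

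### 2.1 Discrepancies

Write $s=j+\theta\ge1$ with $j$ an integer and $\theta\in(0,1]$. Let $\|f\|_{(s)}$ be the maximum of the sup norms of $f,\dots,D^jf$ and the $\theta$-Hölder constant of $D^jf$. Define the Zolotarev-type metric
$$
\zeta_s(\rho,\rho')=\sup_{\|f\|_{(s)}\le1}\int f\,d(\rho-\rho').
$$
Thus $\zeta_1$ is the bounded Lipschitz metric, and $\zeta_2$ also requires a Lipschitz gradient.

For a positive definite kernel $K$, $\mathrm{MMD}_K$ is the same supremum over the unit ball of its reproducing kernel Hilbert space $\mathcal H$. Following Assumptions 2 and 5 of [1], we consider kernels that are bounded and $L$-Lipschitz in each argument. Their feature maps satisfy
$$
\|\Phi(z)-\Phi(z')\|_{\mathcal H}^2\le2L|z-z'|. \tag{2}
$$
Gaussian kernels $e^{-a|z-z'|^2}$ and Laplace kernels $e^{-a|z-z'|}$ are examples. On the product space we use $K_{\mathcal X}\otimes K_{\mathcal Y}$.

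### 2.2 The Penalized Problems

Put
$$
\ell(z,z')=\big(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')\big)^2,\qquad Q(\gamma,\gamma')=\iint\ell\,d\gamma\,d\gamma',
$$
so that $\mathrm{GW}^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}Q(\pi,\pi)$. Call a pair of laws $(\gamma_1,\gamma_2)$ *admissible* if $\gamma_1^{\mathcal X}=\mu$ and $\gamma_2^{\mathcal Y}=\nu$. For such a pair define
$$
\begin{aligned}
J^\circ_\lambda(\gamma_1,\gamma_2)&=Q(\gamma_1,\gamma_2)+\lambda\mathcal L_{\mathcal X}(\mu,\gamma_2^{\mathcal X})+\lambda\mathcal L_{\mathcal Y}(\gamma_1^{\mathcal Y},\nu),\\
J_\lambda(\gamma_1,\gamma_2)&=J^\circ_\lambda(\gamma_1,\gamma_2)+\lambda\mathcal L_{\mathcal X\times\mathcal Y}(\gamma_1,\gamma_2).
\end{aligned}
$$
The discrepancies $\mathcal L$ are either all $\zeta_s$ or all squared MMDs.

Maps $(F,B)$ give the admissible pair $\gamma_1=(\mathrm{Id},F)_\#\mu$, $\gamma_2=(B,\mathrm{Id})_\#\nu$. For this pair, $Q(\gamma_1,\gamma_2)$ is the integral in (1), and $J_\lambda(F,B):=J_\lambda(\gamma_1,\gamma_2)$ is the population objective of [1] with equal multipliers. Let $V_\lambda(\nu)$ and $V^\circ_\lambda(\nu)$ be the infima of $J_\lambda$ and $J_\lambda^\circ$ over all measurable $(F,B)$.

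**Assumption 1.** We have $1\le p\le q$ and $\mu=N(0,I_p)$. For a fixed $\alpha>0$, the costs are $c_{\mathcal X}(x,x')=e^{-\alpha|x-x'|^2}$ and $c_{\mathcal Y}(y,y')=e^{-\alpha|y-y'|^2}$.

This assumption is in force everywhere except in Theorem 1. Under it, $0\le\ell\le1$ and all derivatives of $\ell$ are bounded. The gaps we study are
$$
\Delta_\lambda=\sup_\nu\big[\mathrm{RGM}^2(\mu,\nu)-V_\lambda(\nu)\big],\qquad
\Delta^\circ_\lambda=\sup_\nu\big[\mathrm{RGM}^2(\mu,\nu)-V^\circ_\lambda(\nu)\big],
$$
where $\nu$ ranges over laws with a positive density on $\mathbb R^q$. Pairs that are feasible in (1) incur no penalty, so $0\le\Delta_\lambda\le\Delta_\lambda^\circ$.

We use Theorem 3 of [1]: for bounded costs and fully supported non-atomic measures, $\mathrm{RGM}=\mathrm{GW}$.

## 3 Summary of Results

### 3.1 Binding as Second-Order Gluing

The usual gluing lemma repairs a wrong marginal at a price measured in a first-order metric. When the two joint laws are close, a second-order metric suffices.

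**Theorem 1.** *Let $\mu,\nu$ be any Borel probability measures on $\mathbb R^p,\mathbb R^q$, and let $(\gamma_1,\gamma_2)$ be admissible. There is $\pi\in\Pi(\mu,\nu)$ with*
$$
\zeta_2(\pi,\gamma_1)\le4\,\zeta_2(\gamma_1,\gamma_2). \tag{3}
$$
*Consequently, for any symmetric costs with $A:=\sup_{z'}\|\ell(\cdot,z')\|_{(2)}<\infty$,*
$$
\mathrm{GW}^2(\mu,\nu)\le Q(\gamma_1,\gamma_2)+9A\,\zeta_2(\gamma_1,\gamma_2). \tag{4}
$$

The next theorem shows that order two is the limit, and that marginal penalties stop at order one.

**Theorem 2.** *Under Assumption 1, let all discrepancies be $\zeta_s$ with $s\ge1$. For all sufficiently large $\lambda$:*

1. *$\Delta_\lambda=0$ if $s\le2$, and $\Delta_\lambda\asymp\lambda^{-2/(s-2)}$ if $s>2$.*
2. *$\Delta^\circ_\lambda=0$ if $s=1$, and $\Delta^\circ_\lambda\asymp\lambda^{-1/(s-1)}$ if $s>1$.*

**Remark 1.** For $s>2$, the analogue of (3) for $\zeta_s$ fails with any constant. Otherwise the analogue of (4) would follow, and it would give $\Delta_\lambda=0$ for large $\lambda$.

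### 3.2 Gaussian Kernels

Gaussian kernels are the choice suggested in [1] for non-Gaussian targets.

**Theorem 3.** *Under Assumption 1, use squared MMDs with fixed Gaussian kernels. Fix $M>p$ and restrict the targets to those with $\int|y|^2d\nu\le M$. For all sufficiently large $\lambda$:*

1. *$\Delta_\lambda\asymp1/\log\lambda$ and $\Delta^\circ_\lambda\asymp1/\sqrt{\log\lambda}$.*
2. *There is such a target $\nu$, depending on $\lambda$, for which every pair with $J_\lambda(F,B)\le V_\lambda(\nu)+c/\log\lambda$ satisfies*
$$
\sup_E|F_\#\mu(E)-\nu(E)|\ge\frac14,\qquad \zeta_1(F_\#\mu,\nu)\asymp\frac1{\sqrt{\log\lambda}}.
$$

**Remark 2.** Theorem 4 of [1] bounds the excess of $J_\lambda$ within a fixed class of maps, at a nearly parametric rate in the sample size $n$. Part 2 limits what any such bound can imply about the sampler. If $\lambda$ is polynomial in $n$, even an arbitrarily small excess over all measurable maps leaves a worst-case error of order $(\log n)^{-1/2}$.

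### 3.3 Arbitrary Kernels and the Role of Dimension

**Theorem 4.** *Under Assumption 1, use squared MMDs and impose no moment condition on the targets. For all sufficiently large $\lambda$:*

1. *For any fixed bounded Lipschitz kernels,*
$$
\Delta_\lambda\gtrsim\lambda^{-2/\max(p-1,2)},\qquad\Delta_\lambda^\circ\gtrsim\lambda^{-2/\max(q-1,2)}.
$$
2. *For Laplace kernels, $\Delta_\lambda\lesssim\lambda^{-2/\max(p,2)}\log^2\lambda$.*

**Remark 3.** The MNIST experiment in [1] has $p=2$ and $q=784$. In these dimensions, Laplace kernels with binding reach a gap $\varepsilon$ with $\lambda\lesssim\varepsilon^{-1}\log^2(1/\varepsilon)$. This is optimal among bounded Lipschitz kernels up to the logarithm. Without binding, every such kernel needs $\lambda\gtrsim\varepsilon^{-783/2}$. These are statements about exponents, and the constants depend on $q$.

**Remark 4.** With Gaussian or Laplace kernels, the marginal penalties cannot be dropped either. Take $F(x)=t(x,0)$ and $B(y)=(ty_1,0,\dots,0)$, and let $t\to\infty$. By dominated convergence, $Q(\gamma_1,\gamma_2)$ and the kernel embeddings of $\gamma_1$ and $\gamma_2$ all tend to zero. So the binding penalty alone gives the value $0$ for every target with a density.

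## 4 Examples

Both examples hide structure at a small scale $h$. We describe them by admissible pairs. Lemma 2 converts these into maps and positive densities.

**A grid.** The first target is a discretized copy of the base measure. Let $\mu'$ be one of the following:

- the *lattice Gaussian* on $h\mathbb Z^p$, with weights proportional to $e^{-|x|^2/2}$;
- a *stratified sample* $\sum_j\mu(I_j)\delta_{X_j}$, where the cubes $I_j$ of side $h$ tile $\mathbb R^p$ and the $X_j\sim\mu(\cdot\mid I_j)$ are independent.

With $\iota(x)=(x,0)\in\mathbb R^q$, set $\nu=\iota_\#\mu'$, $\gamma_1=(\mathrm{Id},\iota)_\#\mu$ and $\gamma_2=(\mathrm{Id},\iota)_\#\mu'$.

**Proposition 1.** *For small $h$, we have $Q(\gamma_1,\gamma_2)=0$ and $\mathrm{GW}^2(\mu,\nu)\gtrsim h^2$. For the lattice Gaussian, the sum of the three discrepancies is $\lesssim h^s$ for $\zeta_s$ and $\lesssim e^{-c/h^2}$ for Gaussian kernels. For any bounded Lipschitz kernels, some stratified sample makes the sum $\lesssim h^{p+1}$.*

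**A thin cluster.** The second target has two clusters, one of which has thickness of order $h$ and width of order $\sqrt h$. The forward map thickens this cluster without changing its low frequencies, and correlates the displacement with $x$. This lowers the cost at first order in $h$. The marginal penalties barely register the change, whereas a joint test function detects the correlation.

**Proposition 2.** *For small $h$, there are a law $\nu$ with $\int|y|^2d\nu<1$ and an admissible pair with $\gamma_2^{\mathcal X}=\mu$ such that*
$$
Q(\gamma_1,\gamma_2)\le\mathrm{GW}^2(\mu,\nu)-ch.
$$
*The discrepancy $\mathcal L_{\mathcal Y}(\gamma_1^{\mathcal Y},\nu)$ is $\lesssim h^s$ for $\zeta_s$ and $\lesssim e^{-c/h^2}$ for a Gaussian kernel. For any bounded Lipschitz kernel and $q\ge2$, it is $\lesssim h^{(q+1)/2}$ after a suitable rigid motion of $\mathcal Y$ is applied to the whole example.*

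## 5 Discussions

**Scope.** The lower bounds are worst-case statements, and their targets depend on $\lambda$. They concern the objective over all measurable maps, so they do not capture regularization supplied by a small network or by an optimizer. We do not treat the data-dependent standardization of the costs used in the experiments of [1].

**The best exponent.** Theorems 2 and 3 are sharp up to constants, and the bounds on $\Delta_\lambda$ in Theorem 4 match up to logarithms when $p\le2$. For $p\ge3$ they do not match. The multiplier needed for a gap $\varepsilon$ with the best kernels lies between $\varepsilon^{-(p-1)/2}$ and $\varepsilon^{-p/2}$, up to logarithms. We leave the exact exponent open.

---

# SUPPLEMENTARY MATERIAL

- Section A proves Theorem 1 and two elementary lemmas.
- Section B proves the upper bounds.
- Section C analyzes the examples.
- Section D deduces the lower bounds.

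## A Gluing

### A.1 Proof of Theorem 1

The set $\Pi(\mu,\nu)$ is convex and weakly compact. The map $(\pi,f)\mapsto\int f\,d(\pi-\gamma_1)$ is affine in each argument and weakly continuous in $\pi$. The minimax theorem and Kantorovich duality [18, Theorem 5.10] give
$$
\min_{\pi\in\Pi(\mu,\nu)}\zeta_2(\pi,\gamma_1)=\sup_{\|f\|_{(2)}\le1}\ \sup_{\varphi(x)+\psi(y)\le f(x,y)}\Big[\int\varphi\,d\mu+\int\psi\,d\nu-\int f\,d\gamma_1\Big], \tag{5}
$$
with $\varphi,\psi$ bounded and continuous.

Fix $f,\varphi,\psi$. We may replace $\varphi$ by $\inf_y[f(\cdot,y)-\psi(y)]$. Then $\varphi$ is $1$-Lipschitz, $\varphi-|x|^2/2$ is concave, and the oscillation of $\varphi$ is at most $2$. After moving a constant to $\psi$, we have $|\varphi|\le1$. Define
$$
u(x,y)=\sup_{w\in\mathbb R^p}\big[\varphi(w)-f(w,y)-2|x-w|^2\big].
$$
Taking $w=x$ for the lower bound, and using the dual constraint for the upper bound, we get
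$$
\varphi(x)-f(x,y)\le u(x,y)\le-\psi(y). \tag{6}
$$

We claim that $\|u\|_{(2)}\le4$. Clearly $|u|\le2$, and the substitution $w=x+v$ shows that $u$ is $2$-Lipschitz. The function $u+2|x|^2+2|y|^2$ is a supremum of convex functions, so it is convex. On the other hand,
$$
u(x,y)-2|x|^2-\tfrac12|y|^2=\sup_w\Big\{\big[\varphi(w)-\tfrac12|w|^2\big]-\big[f(w,y)+\tfrac12|w|^2+\tfrac12|y|^2\big]-|w-2x|^2\Big\}.
$$
The expression in braces is jointly concave in $(w,x,y)$, so its supremum over $w$ is concave. Hence $-4I\preceq D^2u\preceq4I$ in the sense of distributions. So $\nabla u$ exists and is $4$-Lipschitz, which proves the claim.

By (6) and admissibility,
$$
\int\varphi\,d\mu+\int\psi\,d\nu-\int f\,d\gamma_1\le\int u\,d(\gamma_1-\gamma_2)\le4\zeta_2(\gamma_1,\gamma_2).
$$
Together with (5), this proves (3). The same $\pi$ satisfies $\zeta_2(\pi,\gamma_2)\le5\zeta_2(\gamma_1,\gamma_2)$. Thus (4) follows from
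$$
Q(\pi,\pi)-Q(\gamma_1,\gamma_2)=Q(\pi-\gamma_1,\pi)+Q(\gamma_1,\pi-\gamma_2).\qquad\square
$$

### A.2 First-Order Gluing and Passage to Maps

**Lemma 1.** *The function $\nu\mapsto\mathrm{GW}^2(\mu,\nu)$ is Lipschitz for $\zeta_1$. Every admissible pair satisfies*
$$
\mathrm{GW}^2(\mu,\nu)\le Q(\gamma_1,\gamma_2)+C\big[\zeta_1(\mu,\gamma_2^{\mathcal X})+\zeta_1(\gamma_1^{\mathcal Y},\nu)\big]. \tag{7}
$$

*Proof.* By Kantorovich-Rubinstein duality, $\zeta_1$ is the transport distance for the metric $\min(|y-y'|,2)$. Gluing with an optimal plan turns any $\gamma\in\Pi(\mu,\rho)$ into some $\pi\in\Pi(\mu,\nu)$ with $\zeta_1(\pi,\gamma)\le\zeta_1(\rho,\nu)$. Since $Q$ is $\zeta_1$-Lipschitz in each argument, the first assertion follows.

Repair $\gamma_1$ and, symmetrically, $\gamma_2$ in this way to get $\pi_1,\pi_2\in\Pi(\mu,\nu)$. The difference $\sigma=\pi_1-\pi_2$ has zero marginals, and $c_{\mathcal X}c_{\mathcal Y}$ is positive definite. As in [3, 5],
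$$
Q(\pi_1,\pi_2)=\tfrac12Q(\pi_1,\pi_1)+\tfrac12Q(\pi_2,\pi_2)+\iint c_{\mathcal X}c_{\mathcal Y}\,d\sigma\,d\sigma\ge\mathrm{GW}^2(\mu,\nu).
$$
This gives (7). $\square$

**Lemma 2.** *Let $\nu$ be any law on $\mathbb R^q$, let $(\gamma_1,\gamma_2)$ be admissible, and put $\nu^\tau=\nu*N(0,\tau^2I)$. As $\tau\to0$,*
$$
\mathrm{RGM}^2(\mu,\nu^\tau)\to\mathrm{GW}^2(\mu,\nu),\qquad\limsup V_\lambda(\nu^\tau)\le J_\lambda(\gamma_1,\gamma_2).
$$
*Hence $\Delta_\lambda\ge\mathrm{GW}^2(\mu,\nu)-J_\lambda(\gamma_1,\gamma_2)$. The same holds for $V^\circ_\lambda,J^\circ_\lambda,\Delta^\circ_\lambda$. It also holds under the moment restriction if $\int|y|^2d\nu<M$.*

*Proof.* The first limit follows from Lemma 1 and $\mathrm{RGM}=\mathrm{GW}$. Add independent $N(0,\tau^2I)$ noise to the $y$-coordinate of $\gamma_2$. Every term of the objective is weakly continuous, so it remains to approximate each of the two laws by a graph measure with the prescribed marginal.

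Tile $\mathbb R^p$ by cubes $I$ of diameter $\eta$. Since $\mu$ has no atoms, there is a measurable $F$ that pushes each $\mu|_I$ to $\gamma_1(I\times\cdot)$. Then $\zeta_1((\mathrm{Id},F)_\#\mu,\gamma_1)\le\eta$. The law $\nu^\tau$ has no atoms either, so $B$ is obtained in the same way. $\square$

## B Upper Bounds

On each $\mathbb R^d$, fix an even real Schwartz function $k$ whose Fourier transform equals $1$ near the origin and is supported in the unit ball. Put $k_\Omega=\Omega^dk(\Omega\,\cdot)$. The standard Jackson and Bernstein estimates state that, for $1\le r\le s$ and $\Omega\ge1$,
$$
\|f-f*k_\Omega\|_\infty\lesssim\Omega^{-r}\|f\|_{(r)},\qquad\|f*k_\Omega\|_{(s)}\lesssim\Omega^{s-r}\|f\|_{(r)}. \tag{8}
$$
For Gaussian and Laplace kernels, $\|g\|_{\mathcal H}^2$ is a constant multiple of $\int|\hat g|^2/\hat K$ [19, Theorem 10.12]. For a Laplace kernel, $\hat K(\xi)\asymp(1+|\xi|)^{-(d+1)}$.

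### B.1 Upper Bounds in Theorem 2

If $s\le2$, then $\zeta_2\le2\zeta_s$, so (4) gives $\Delta_\lambda=0$ for large $\lambda$. If $s=1$, then (7) gives $\Delta^\circ_\lambda=0$ for large $\lambda$.

For $s>r$, (8) gives $\zeta_r\lesssim\Omega^{-r}+\Omega^{s-r}\zeta_s$, and hence $\zeta_r\lesssim\zeta_s^{r/s}$. Moreover,
$$
\sup_{t\ge0}\,(Ct^{r/s}-\lambda t)\lesssim\lambda^{-r/(s-r)}.
$$
Apply this to (4) with $r=2$, and to (7) with $r=1$. $\square$

### B.2 Upper Bounds in Theorem 3

**Lemma 3.** *In the setting of Theorem 3, fix $s\ge1$. If $J^\circ_\lambda(\gamma_1,\gamma_2)\le2$, then $\zeta_s(\mu,\gamma_2^{\mathcal X})$ and $\zeta_s(\gamma_1^{\mathcal Y},\nu)$ are $\lesssim(\log\lambda)^{-s/2}$. If $J_\lambda(\gamma_1,\gamma_2)\le2$, the same bound also holds for $\zeta_s(\gamma_1,\gamma_2)$.*

*Proof.* Let $\rho,\rho'$ on $\mathbb R^d$ be one of the pairs compared by a penalty. Then $\mathrm{MMD}(\rho,\rho')\lesssim\lambda^{-1/2}$. Put $\chi_R(z)=e^{-|z|^2/R^2}$ with $R\ge1$.

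If $\|f\|_{(s)}\le1$, then $g=(f\chi_R)*k_\Omega$ is uniformly within $C\Omega^{-s}$ of $f\chi_R$. Its Fourier transform vanishes for $|\xi|>\Omega$, so
$$
\|g\|_{\mathcal H}\lesssim e^{C\Omega^2}\|f\chi_R\|_{L^2}\lesssim e^{C\Omega^2}R^{d/2}.
$$
Therefore
$$
\zeta_s(\rho,\rho')\lesssim\Omega^{-s}+\int(1-\chi_R)\,d(\rho+\rho')+e^{C\Omega^2}R^{d/2}\lambda^{-1/2}.
$$

For $\mu$ and $\nu$, the integral of $1-\chi_R$ is at most $M/R^2$. For large $R$, the Fourier formula gives $\|\chi_R\|_{\mathcal H}\lesssim R^{d/2}$. The marginal penalties then bound the integral for $\gamma_2^{\mathcal X}$ and $\gamma_1^{\mathcal Y}$ by $M/R^2+CR^{q/2}\lambda^{-1/2}$. For $\gamma_1$ and $\gamma_2$, use
$$
1-\chi_R(x,y)\le(1-\chi_R(x))+(1-\chi_R(y)).
$$
Finally, take $R=\Omega^{s/2}$ and $\Omega^2=c\log\lambda$ with $c$ small. $\square$

Since $\mathrm{GW}^2\le1$, only pairs with objective at most $2$ matter. The upper bounds in part 1 follow from Lemma 3, (4) and (7). The upper bound on $\zeta_1$ in part 2 is Lemma 3 with $s=1$.

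### B.3 Proof of Theorem 4, Part 2

Fix an admissible pair and let $\delta$ be the sum of its three MMDs. The total penalty is at least $\lambda\delta^2/3$.

*Step 1: reduction to the latent space.* For fixed $z'$,
$$
\ell(\cdot,z')=c_{\mathcal X}(\cdot,x')^2+c_{\mathcal Y}(\cdot,y')^2-2\,c_{\mathcal X}(\cdot,x')\otimes c_{\mathcal Y}(\cdot,y').
$$
The three terms lie in $\mathcal H_{\mathcal X}$, $\mathcal H_{\mathcal Y}$ and $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Y}$, with norms independent of $z'$. Hence $Q(\gamma_2,\gamma_2)\le Q(\gamma_1,\gamma_2)+C\delta$. This is where binding is used.

Identity (5) also holds with $\gamma_2$ in place of $\gamma_1$. Since $\gamma_2^{\mathcal Y}=\nu$, its bracket is then at most $\int\varphi\,d(\mu-\gamma_2^{\mathcal X})$. Also $Q(\pi,\pi)\le Q(\gamma_2,\gamma_2)+2A\zeta_2(\pi,\gamma_2)$. Therefore
$$
\mathrm{GW}^2(\mu,\nu)\le Q(\gamma_1,\gamma_2)+C\delta+2A\sup_\varphi\int\varphi\,d(\mu-\gamma_2^{\mathcal X}), \tag{9}
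$$
where $0\le\varphi\le2$, $\varphi$ is $1$-Lipschitz, and $\varphi-|x|^2/2$ is concave.

*Step 2: one-sided smoothing.* For small $r$, choose $R\asymp\sqrt{\log(1/r)}$ with $\mu(|x|>R)\le r^2$. Let $0\le\chi\le1$ be a smooth cutoff equal to $1$ on $\{|x|\le R\}$, supported in $\{|x|\le R+1\}$, with derivatives bounded independently of $R$. Put $g=\chi\varphi$. Its second differences satisfy
$$
D_v:=g(\cdot+v)+g(\cdot-v)-2g\le C|v|^2,\qquad|D_v|\le C|v|.
$$
Let $g_r=g*N(0,r^2I)$. The first inequality gives $g_r\le g+Cr^2\le\varphi+Cr^2$. The total variation distance between $N(0,(1+r^2)I)$ and $\mu$ is $O(r^2)$, so $\int g_r\,d\mu\ge\int\varphi\,d\mu-Cr^2$. Thus
$$
\int\varphi\,d(\mu-\gamma_2^{\mathcal X})\le Cr^2+\|g_r\|_{\mathcal H_{\mathcal X}}\,\delta. \tag{10}
$$

*Step 3: the norm.* For $|v|\le1$, the function $D_v$ has integral zero and support of volume $O(R^p)$. Its upper bound therefore gives $\|D_v\|_{L^1}\lesssim R^p|v|^2$, and so $\|D_v\|_{L^2}^2\lesssim R^p|v|^3$. Apply Plancherel's theorem and average over $|v|=2^{-j}$ to get
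$$
\int_{2^j\le|\xi|<2^{j+1}}|\hat g|^2\lesssim R^p\,2^{-3j},\qquad j\ge0.
$$
Together with $\|g\|_{L^2}^2\lesssim R^p$, this yields
$$
\|g_r\|^2_{\mathcal H_{\mathcal X}}\lesssim R^p\Big(1+\sum_{j\ge0}2^{j(p-2)}e^{-r^24^j}\Big)\lesssim
\begin{cases}R^p\log(1/r),&p\le2,\\ R^p\,r^{2-p},&p\ge3.\end{cases}
$$

Call the last bound $N_r$. Insert (10) into (9), subtract the penalty, and maximize over $\delta$. This gives $\Delta_\lambda\lesssim r^2+N_r/\lambda$. Take $r=\lambda^{-1/2}$ if $p\le2$, and $r=\lambda^{-1/p}\sqrt{\log\lambda}$ if $p\ge3$. $\square$

## C Analysis of the Examples

### C.1 The Grid

**Lemma 4.** *For each $\kappa>0$ there are $\eta,c>0$ with the following property. Suppose $0<h\le1$, and a law $\rho$ on $\mathbb R^q$ gives mass at least $1/2$ to a union of at most $\kappa h^{-p}$ balls of radius $\eta h$. Then $Q(\gamma,\gamma)\ge ch^2$ for all $\gamma\in\Pi(\mu,\rho)$.*

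*Proof.* Regard $a_x=c_{\mathcal X}(x,\cdot)$ and $b_y=c_{\mathcal Y}(y,\cdot)$ as elements of $L^2(\gamma)$. Then $Q(\gamma,\gamma)=\int\|a_x-b_y\|^2d\gamma$, and $y\mapsto b_y$ is $L_0$-Lipschitz with $L_0$ depending only on $\alpha$.

Let $E$ be the centered ball with $\mu(E)=3/4$. Completing the square gives
$$
\frac{\int x'\,a_x(x')\,d\mu(x')}{\int a_x(x')\,d\mu(x')}=\frac{2\alpha}{1+2\alpha}\,x.
$$
Numerator and denominator are bounded linear functions of $a_x\in L^2(\mu)$, and the denominator is bounded below on $E$. Hence $|x-\bar x|\lesssim\|a_x-a_{\bar x}\|$ for $x,\bar x\in E$.

Let $y_j$ be the centers of the balls. Each set $S_j=\{x\in E:\|a_x-b_{y_j}\|\le2L_0\eta h\}$ has diameter $O(\eta h)$. So $\mu(\bigcup_jS_j)\le C\kappa\eta^p\le1/8$ for small $\eta$.

With $\gamma$-probability at least $3/4-1/8-1/2=1/8$, the point $x$ lies in $E\setminus\bigcup_jS_j$ and $y$ lies in one of the balls. On this event, $\|a_x-b_y\|\ge L_0\eta h$. $\square$

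*Proof of Proposition 1.* Since $\iota$ is an isometry, $Q(\gamma_1,\gamma_2)=0$. Both choices of $\mu'$ put mass at least $9/10$ on $O(h^{-p})$ points in a fixed ball. Lemma 4 gives $\mathrm{GW}^2(\mu,\nu)\gtrsim h^2$.

Pulling back along $\iota$ or $(\mathrm{Id},\iota)$ increases Hölder norms by at most a constant factor. It also preserves the classes of Gaussian kernels and of bounded Lipschitz kernels. So it suffices to compare $\mu'$ with $\mu$ on $\mathbb R^p$.

*Lattice Gaussian.* Let $\phi$ be the standard Gaussian density. For smooth $g$ with all derivatives bounded, Poisson summation gives
$$
h^p\sum_{x\in h\mathbb Z^p}g(x)\phi(x)-\int g\,d\mu=\sum_{j\in\mathbb Z^p\setminus\{0\}}\widehat{g\phi}(2\pi j/h). \tag{11}
$$
For $g(x)=e^{i\xi\cdot x}$ with $|\xi|\le1/h$, the right side is $O(e^{-1/h^2})$. The case $\xi=0$ shows that the normalizing constant is $1+O(e^{-1/h^2})$. A squared Gaussian MMD is the integral of $|\hat\mu'-\hat\mu|^2$ against a Gaussian measure. Splitting this integral at $|\xi|=1/h$ gives the bound $Ce^{-c/h^2}$.

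Next let $\|f\|_{(s)}\le1$ and $g=f*k_{1/h}$, and fix an integer $m>\max(s,p)$. By (8), $\|f-g\|_\infty\lesssim h^s$ and $\|g\|_{(m)}\lesssim h^{s-m}$. Integrating by parts $m$ times gives $|\widehat{g\phi}(2\pi j/h)|\lesssim h^s|j|^{-m}$. Now (11) gives $\zeta_s(\mu',\mu)\lesssim h^s$.

*Stratified sample.* The sum of the three squared MMDs is the squared MMD for the sum of the pulled-back kernels. Let $\Phi$ be the feature map of that sum. By independence, (2) and $\mu(I_j)\le h^p$,
$$
\mathbb E\,\mathrm{MMD}^2(\mu',\mu)=\sum_j\mu(I_j)^2\,\mathbb E\|\Phi(X_j)-\mathbb E\Phi(X_j)\|^2\lesssim h^{p+1}.
$$
Some realization is at most the mean. $\square$

### C.2 The Thin Cluster

**Lemma 5.** *For $0<\epsilon\le1$ there are symmetric real random variables $U,W$ whose characteristic functions agree on $[-1,1]$, with*
$$
\mathbb E|U|\le C\epsilon,\qquad\mathbb E|W|\ge\sqrt\epsilon,\qquad\mathbb EU^2+\mathbb EW^2\le C.
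$$
*The constant $C$ is absolute.*

*Proof.* Choose a real even $\vartheta\in C_c^\infty(\mathbb R)$ with $\vartheta(t)=t^2$ on $[-1,1]$. Since $\vartheta(0)=0$, Fourier inversion gives $\vartheta(t)=\int(1-\cos tu)\,g(u)\,du$ for a real even Schwartz function $g$. Write $g=g_+-g_-$.

Let $U$ be compound Poisson with jump intensity $\epsilon g_+$. Let $W$ be the sum of an $N(0,2\epsilon)$ variable and an independent compound Poisson variable with jump intensity $\epsilon g_-$. The ratio of their characteristic functions is $e^{\epsilon(t^2-\vartheta(t))}$, which equals $1$ on $[-1,1]$.

We have $\mathbb E|U|\le\epsilon\int|u|g_+$, and both variances are $O(\epsilon)$. Jensen's inequality gives $\mathbb E|W|\ge\mathbb E|N(0,2\epsilon)|\ge\sqrt\epsilon$. $\square$

*Proof of Proposition 2.*

*Step 1: the target.* Let $e$ be the first basis vector of $\mathbb R^q$ and let $Y_0\sim\nu_0=\frac12(\delta_0+\delta_e)$. Let $G\sim N(0,I_{q-1})$, and take $U,W,G,Y_0$ independent. Define $\nu$ as the law of $Y_0+D$, where
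$$
D=\mathbf 1_{\{Y_0=0\}}\big(hU,\sqrt{\epsilon h}\,G\big).
$$
Define $\rho$ in the same way with $W$ in place of $U$. For small $h$, the second moment of $\nu$ is less than $1$. Put $q_0=\mathrm{GW}^2(\mu,\nu_0)$. Until $\epsilon$ is fixed in Step 3, constants do not depend on it.

*Step 2: a lower bound on GW.* We have
$$
\nabla_y\ell(z,z')=4\alpha\big(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')\big)\,c_{\mathcal Y}(y,y')\,(y-y').
$$
For $y,y'\in\{0,e\}$, this is a bounded multiple of $e$, and so is $\nabla_{y'}\ell$. Thus $G$ does not enter the first-order Taylor terms around such points.

By gluing, every $\pi\in\Pi(\mu,\nu)$ is the law of $(X,Y_0+D)$ for some triple $(X,Y_0,D)$ in which $X\sim\mu$ and $(Y_0,D)$ has the law above. Expand $\ell$ at two independent copies of $(X,Y_0)$. Since $\mathbb E|D|^2\lesssim h^2+\epsilon h$ and $\mathbb E|U|\lesssim\epsilon$, we get
$$
\mathrm{GW}^2(\mu,\nu)\ge q_0-C(\epsilon h+h^2). \tag{12}
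$$

*Step 3: the admissible pair.* Let $(X,Y_0)$ follow a fixed GW-optimal coupling $\gamma^*=\mu_0\otimes\delta_0+\mu_1\otimes\delta_e$ of $\mu$ and $\nu_0$, independently of $U,W,G$. Put
$$
v(x)=\int e\cdot\nabla_y\ell\big((x,0),z'\big)\,d\gamma^*(z')=-4\alpha\exp(-\alpha)\int\big(c_{\mathcal X}(x,x')-\exp(-\alpha)\big)\,d\mu_1(x').
$$
The function $x\mapsto\int c_{\mathcal X}(x,x')\,d\mu_1(x')$ is real-analytic, positive, and tends to zero at infinity. So $v$ is analytic and nonconstant, and its level sets are Lebesgue-null.

Let $m$ be a median of $v$ under $2\mu_0$ and put $S=-\operatorname{sign}(v(X)-m)$. Since $\mu_0\le\mu$, the variable $S$ is a fair sign given $Y_0=0$.

Let $\gamma_2$ be the law of $(X,Y_0+D)$. Let $\gamma_1$ be the same law with $S|W|$ in place of $U$. Then $\gamma_2\in\Pi(\mu,\nu)$ and, because $W$ is symmetric, $\gamma_1\in\Pi(\mu,\rho)$.

Expand $Q(\gamma_1,\gamma_2)$ as in Step 2. The first-order term from $\gamma_2$ vanishes, since $U$ is centered and independent of $(X,Y_0)$. The term from $\gamma_1$ equals $-h\,\mathbb E|W|\int|v-m|\,d\mu_0$. Hence
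$$
Q(\gamma_1,\gamma_2)\le q_0-c\sqrt\epsilon\,h+C(\epsilon h+h^2).
$$
Fix $\epsilon$ small enough. Comparison with (12) proves the asserted gain of order $h$.

*Step 4: Hölder and Gaussian discrepancies.* Put $\sigma=\rho-\nu$ and write $\xi=(\xi_1,\xi_\perp)$. By Lemma 5,
$$
\hat\sigma(\xi)=0\quad\text{if }|\xi_1|\le1/h,\qquad|\hat\sigma(\xi)|\le\exp(-\epsilon h|\xi_\perp|^2/2). \tag{13}
$$
In particular $\sigma*k_{1/h}=0$. So $\int f\,d\sigma=\int(f-f*k_{1/h})\,d\sigma$, and (8) gives $\zeta_s(\rho,\nu)\lesssim h^s$. Integrating $|\hat\sigma|^2$ against a Gaussian measure gives the bound for Gaussian kernels.

*Step 5: arbitrary kernels.* Let $\Phi$ be the feature map of $K_{\mathcal Y}$ and put $\Psi=\Phi-\Phi*k_{1/h}$. By (2), $\sup\|\Psi\|^2\lesssim h$. Applying a rigid motion $y\mapsto Oy+t$ to the example changes neither $Q$ nor GW. Since $\hat\sigma$ vanishes on the ball of radius $1/h$, the squared MMD after this motion is
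$$
\mathcal E(O,t)=\Big\|\int\Psi(Oy+t)\,d\sigma(y)\Big\|^2.
$$

Let $O$ be a uniformly random orthogonal matrix. A uniform unit vector $\omega$ satisfies $\mathbb P(|\omega_\perp|\le u)\lesssim u^{q-1}$. So (13) gives
$$
\Sigma:=\sup_\xi\mathbb E|\hat\sigma(O^\top\xi)|^2\le\sup_{r\ge1/h}\mathbb E\exp(-\epsilon hr^2|\omega_\perp|^2)\lesssim h^{(q-1)/2}.
$$
Put $\Psi_R=\Psi\mathbf 1_{\{|y|\le2R\}}$. Plancherel's theorem for Hilbert-valued functions gives
$$
\mathbb E\int_{\mathbb R^q}\Big\|\int\Psi_R(Oy+t)\,d\sigma(y)\Big\|^2dt\le\Sigma\int\|\Psi_R\|^2\lesssim h^{(q+1)/2}R^q.
$$
For $|t|\le R$, replacing $\Psi_R$ by $\Psi$ changes the inner integral by at most $\sup\|\Psi\|\cdot|\sigma|(\{|y|>R\})$ in norm. This tends to zero as $R\to\infty$. So for large $R$, the average of $\mathcal E(O,t)$ over $O$ and $|t|\le R$ is $\lesssim h^{(q+1)/2}$. Some motion is at most this average. $\square$

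## D Lower Bounds

Lemma 2 and Propositions 1 and 2 give the following for all small $h$.

| Discrepancy | $\Delta_\lambda\ge$ | $\Delta_\lambda^\circ\ge$ |
|---|---|---|
| $\zeta_s$ | $ch^2-C\lambda h^s$ | $ch-C\lambda h^s$ |
| Gaussian kernels | $ch^2-C\lambda e^{-c/h^2}$ | $ch-C\lambda e^{-c/h^2}$ |
| Bounded Lipschitz kernels | $ch^2-C\lambda h^{p+1}$ | $ch-C\lambda h^{(q+1)/2}$, if $q\ge2$ |

The second row holds under the moment restriction. Indeed, the second moment of the lattice Gaussian tends to $p<M$, and that of the thin-cluster target is below $1$.

*Proof of the lower bounds in Theorem 2.* Take $h$ to be a small multiple of $\lambda^{-1/(s-2)}$ for $\Delta_\lambda$, and a small multiple of $\lambda^{-1/(s-1)}$ for $\Delta^\circ_\lambda$. $\square$

*Proof of Theorem 4, part 1.* For $p\ge3$, take $h$ to be a small multiple of $\lambda^{-1/(p-1)}$ in the bound on $\Delta_\lambda$. For $q\ge3$, take a small multiple of $\lambda^{-2/(q-1)}$ in the bound on $\Delta_\lambda^\circ$.

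The remaining cases follow from $\Delta^\circ_\lambda\ge\Delta_\lambda\gtrsim1/\lambda$, which holds in all dimensions. To prove it, take $\nu=\delta_0$, $\gamma_1=\mu\otimes\delta_0$ and $\gamma_2=(1-t)\gamma_1+t\delta_{(0,0)}$. The only coupling is $\gamma_1$. For $X\sim\mu$,
$$
\mathrm{GW}^2(\mu,\nu)-Q(\gamma_1,\gamma_2)=t\,\mathbb E\big[(1-e^{-2\alpha|X|^2})^2-(1-e^{-\alpha|X|^2})^2\big]=ct.
$$
Each squared MMD is $O(t^2)$. Apply Lemma 2 with $t$ a small multiple of $1/\lambda$. $\square$

*Proof of the lower bounds in Theorem 3.* Take $h^2=c_1/\log\lambda$, with $c_1$ so small that $C\lambda e^{-c/h^2}\le1/\lambda$ for large $\lambda$. The second row of the table gives part 1.

For part 2, let $\mu'$ be the lattice Gaussian with this $h$. Choose a set $T$ of at most $\kappa h^{-p}$ points that carries mass at least $9/10$ under $\iota_\#\mu'$, with $\kappa$ independent of $h$. Let $\eta$ and $c_2$ be the constants that Lemma 4 gives for $\kappa$. Put $\nu=(\iota_\#\mu')*N(0,\tau^2I)$. By Lemma 2, we can choose $\tau$ so small that $\nu$ meets the moment restriction and
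$$
V_\lambda(\nu)\le2/\lambda,\qquad\nu\{\operatorname{dist}(\cdot,T)\le\eta h/2\}\ge3/4.
$$

Suppose $J_\lambda(F,B)\le V_\lambda(\nu)+c_2h^2/2$, and let $(\gamma_1,\gamma_2)$ be the pair given by $(F,B)$. Lemma 3 with $s=3$ gives, for large $\lambda$,
$$
Q(\gamma_1,\gamma_1)\le Q(\gamma_1,\gamma_2)+C\zeta_3(\gamma_1,\gamma_2)\le\frac2\lambda+\frac{c_2h^2}2+Ch^3<c_2h^2.
$$
Since $\gamma_1\in\Pi(\mu,F_\#\mu)$, Lemma 4 forces
$$
F_\#\mu\{\operatorname{dist}(\cdot,T)\le\eta h\}<1/2.
$$
This proves the total variation bound.

Finally, let $f=\min\{(\operatorname{dist}(\cdot,T)-\eta h/2)_+,\ \eta h/2\}$. Then $\|f\|_{(1)}\le1$ and
$$
\int f\,d(F_\#\mu-\nu)\ge\frac{\eta h}4-\frac{\eta h}8.
$$
Hence $\zeta_1(F_\#\mu,\nu)\gtrsim(\log\lambda)^{-1/2}$. $\square$
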